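\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\F{\mathbb F}
\def\cR{\mathcal R}
\def\cG{\mathcal G}
\def\cJ{\mathcal J}
\def\tD{\widetilde\Delta}
\def\eps{\varepsilon}

\begin{document}

\title[Exact minimax rates under mixed smoothness]{Exact minimax rates for densities with dominating mixed smoothness and a phase transition at $p=4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact order of the minimax $L^p$-risk for densities in a Sobolev ball with dominating mixed smoothness on $\R^{d_1}\times\R^{d_2}$, for all $1<p<\infty$, with or without compact support. This corrects and completes a theorem of Cleanthous, Georgiadis and Porcu. Our main result concerns $p<2$ and unrestricted support. If $s_1/d_1=s_2/d_2=\beta$ and $p'=p/(p-1)$, the rate is $(\Lambda_n/n)^{\beta/(\beta p'+1)}$, where $\Lambda_n=(\log n)^{2-p'/2}$ for $p>4/3$ and $\Lambda_n=\log\log n$ for $p\le4/3$. No kernel estimator attains it. The proof uses a sparsity property forced by the nonnegativity of the density. We also settle the case $p=1$ in the plane.
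\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
We observe independent random vectors $X_1,\dots,X_n$ with a common probability density function (pdf) $f$, known only to lie in a class $\F$. The maximal $L^p$-risk of an estimator $\hat f$ and the minimax risk are
\[
\cR_n(\hat f,\F):=\sup_{f\in\F}\big(\E_f\|\hat f-f\|_p^p\big)^{1/p},\qquad \cR_n(\F):=\inf_{\hat f}\cR_n(\hat f,\F).
\]
Our aim is to determine $\cR_n(\F)$ up to constant factors when $\F$ is a ball of the Sobolev space $W_p^{(s_1,s_2)}(\R^{d_1}\times\R^{d_2})$ with dominating mixed smoothness.

\subsection{Literature Review}
For ordinary Sobolev balls the problem goes back to \cite{BH}. Juditsky and Lambert-Lacroix \cite{JL} and Goldenshluger and Lepski \cite{GL} showed that unbounded support slows the rate down when $p$ is small. This regime is called the tail zone.

Dominating mixed smoothness has been studied mainly on a cube and in quadratic loss: see \cite{Lin,Neu} for regression and white noise, and \cite{Ak,Ding} for densities. There the rate is the univariate one, with a logarithmic factor. The corresponding approximation theory is surveyed in \cite{DTU}. Its endpoint cases are tied to the small ball inequality \cite{Tal,Tem,KT}, and the entropy problem in higher dimensions was solved recently \cite{BNU,MT}. Those results concern classes of signed functions on a bounded domain.

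The closest work is that of Cleanthous, Georgiadis and Porcu \cite{CGP}, who posed the problem considered here. With $\bar\beta=(s_1+s_2)/(d_1+d_2)$, they state the rate $n^{-\bar\beta/(2\bar\beta+1)}$ for $p\ge2$, and also for $p<2$ under compact support. For $p<2$ and unrestricted support they give the lower bound $n^{-\bar\beta/(\bar\beta p'+1)}$ and no upper bound. As explained in Section \ref{S:mot}, their upper bounds do not hold.

\subsection{Our Contribution}
Put $\beta:=\min(s_1/d_1,s_2/d_2)$ and $p':=p/(p-1)$. We call the parameters \emph{balanced} if $s_1/d_1=s_2/d_2$. Define
\begin{equation}\label{rates}
\phi_n:=\Big(\frac{L_n}{n}\Big)^{\frac{\beta}{2\beta+1}},\qquad \psi_n:=\Big(\frac{\Lambda_n}{n}\Big)^{\frac{\beta}{\beta p'+1}},
\end{equation}
where $L_n=\Lambda_n=1$ in the unbalanced case, while in the balanced case
\[
L_n:=\log n,\qquad
\Lambda_n:=\begin{cases}\log\log n,&1<p\le4/3,\\ (\log n)^{2-p'/2},&4/3<p<2.\end{cases}
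\]
We prove the following.

$(\alpha)$ For $1<p<2$ and unrestricted support, the minimax rate is $\psi_n$ (Theorem \ref{T:main}). This is the main result. In the balanced case every kernel estimator is suboptimal (Theorem \ref{T:ker}).

$(\beta)$ For $p\ge2$, and for $1<p<2$ under compact support, the minimax rate is $\phi_n$ (Theorems \ref{T:big}--\ref{T:low}). This is what the quadratic theory cited above suggests, and the proof uses standard tools.

$(\gamma)$ For $p=1$ and compact support, the rate is $\phi_n$ in the unbalanced case, and $n^{-\beta/(2\beta+1)}\sqrt{\log n}$ in the balanced case with $d_1=d_2=1$. For $p=1$ and the remaining balanced parameters, our bounds differ by a power of $\log n$.

$(\delta)$ For $p\le2$ the upper bounds can be attained without knowing the class (Theorem \ref{T:ad}).

Section \ref{S2} collects the tools and Section \ref{S3} states the results. Upper bounds are proved in Section \ref{S4} and lower bounds in Section \ref{S5}. Section \ref{S6} treats adaptivity and open questions.

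\section{Background}\label{S2}
Throughout, $d_i,s_i\in\N$, $D:=d_1+d_2$, $1\le p<\infty$, and $n$ is large. We label the variables so that $\beta=s_1/d_1$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $p,d_i,s_i$ and the radii $r,R$ below.

\subsection{Analysis background}
\begin{definition}
The space $W_p=W_p^{(s_1,s_2)}(\R^{d_1}\times\R^{d_2})$ is given by the norm
\[
\|f\|_{W_p}:=\sum_{|\alpha_1|\le s_1,\,|\alpha_2|\le s_2}\|\partial_1^{\alpha_1}\partial_2^{\alpha_2}f\|_p .
\]
We write $W_p(r)$ for the set of pdf's with $\|f\|_{W_p}\le r$, and $W_p(r,R)$ for those among them that are supported in some ball of radius $R$. We assume $r>0$, and $r>1$ if $p=1$.
\end{definition}

\noindent\emph{Dyadic decomposition.} On each $\R^{d_i}$ fix a smooth, radial, radially nonincreasing function $\chi_0$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. For $k\ge1$ let $\chi_k(\xi)=\chi_0(2^{-k}\xi)-\chi_0(2^{1-k}\xi)$, which is supported in $2^{k-1}\le|\xi|\le2^{k+1}$. For $j\in\N_0^2$ let $\Delta_j$ be the Fourier multiplier operator with symbol $\chi_{j_1}(\xi_1)\chi_{j_2}(\xi_2)$, and set
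\[
\tD_j:=\sum_{|j'-j|_\infty\le3}\Delta_{j'},\qquad [j]:=d_1j_1+d_2j_2,\qquad j\cdot s:=j_1s_1+j_2s_2 .
\]
The symbol of $\tD_j$ equals $1$ where $2^{j_i-3}\le|\xi_i|\le2^{j_i+3}$ for $i=1,2$. Moreover $\tD_j\Delta_j=\Delta_j$, and $\Delta_{j'}\tD_j=0$ if $|j-j'|_\infty>4$. The convolution kernels $\kappa_j,\tilde\kappa_j$ of $\Delta_j,\tD_j$ are real and even, and
\begin{equation}\label{kap}
\|\kappa_j\|_q+\|\tilde\kappa_j\|_q\lesssim2^{[j](1-1/q)},\qquad1\le q\le\infty .
\end{equation}
For $k\ge1$ we can write $\chi_k(\xi)=2^{-ks_i}\sum_{|\alpha|=s_i}\xi^\alpha m_\alpha(2^{-k}\xi)$ with $m_\alpha\in C_c^\infty(\R^{d_i}\setminus\{0\})$. Hence Young's inequality gives
\begin{equation}\label{block}
\|\Delta_jf\|_p\lesssim2^{-j\cdot s}\|f\|_{W_p},\qquad 1\le p<\infty,
\end{equation}
and $f=\sum_j\Delta_jf$ in $L^p$ for $f\in W_p$.

\smallskip
\noindent\emph{Littlewood--Paley inequalities.} Write $\|(h_j)\|_{p,2}:=\|(\sum_j|h_j|^2)^{1/2}\|_p$. For $1<p<\infty$,
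\begin{gather}
\|(\Delta_jf)\|_{p,2}\lesssim\|f\|_p,\qquad
\|(2^{j\cdot s}\Delta_jf)\|_{p,2}+\|(2^{j\cdot s}\tD_jf)\|_{p,2}\lesssim\|f\|_{W_p},\label{LP1}\\
\Big\|\sum_j\tD_jh_j\Big\|_p+\|(\Delta_jh_j)\|_{p,2}\lesssim\|(h_j)\|_{p,2}.\label{LP2}
\end{gather}
These are classical; see \cite[Ch.~IV]{St} and \cite[Ch.~2]{ScT}. Indeed, \eqref{LP1} follows from the Marcinkiewicz multiplier theorem, Khintchine's inequality and the above formula for $\chi_k$. The first bound in \eqref{LP2} follows by duality, and the second from the Fefferman--Stein maximal inequality in each variable.

\subsection{Statistics background}
Let $\zeta=\sum_iY_i$ be a finite sum of independent centered variables, and let $v=\E\zeta^2$. The inequalities of Rosenthal and of von Bahr and Esseen read
\begin{equation}\label{Ros}
\E|\zeta|^q\le C_q\Big(v^{q/2}+\sum_i\E|Y_i|^q\Big)\ \ (q\ge2),\qquad
\E|\zeta|^q\le2\sum_i\E|Y_i|^q\ \ (1\le q\le2).
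\end{equation}
We also need a Bernstein-type bound that is proportional to $v$, so that it can be integrated over $\R^D$.

\begin{lemma}\label{L:exp}
Let $|Y_i|\le b$ and $q\ge2$. If $t,\mu>0$ satisfy $\mu b\le1$ and $2\mu v\le t$, then
\[
\E(|\zeta|-t)_+^q\le C_q\,v\,\mu^{2-q}e^{-\mu t/2}.
\]
\end{lemma}
\begin{proof}
Since $\cosh x-1=\frac12e^x(1-e^{-x})^2$, for $y,\tau\ge0$ we have
\[
y^q\le C_q(\cosh y-1)\le C_qe^{-\tau}(\cosh(y+\tau)-1).
\]
Thus $(|\zeta|-t)_+^q\le C_q\mu^{-q}e^{-\mu t}(\cosh\mu\zeta-1)$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $\E\cosh\mu\zeta-1\le e^{\mu^2v}-1\le\mu^2ve^{\mu t/2}$.
\end{proof}

Write $P_nu=n^{-1}\sum_iu(X_i)$ and $Pu=\int uf$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. The next lemma is a standard form of the contraction principle \cite[Ch.~4]{LT}.

\begin{lemma}\label{L:con}
Let $\mathcal E$ be a countable, uniformly bounded family of functions and let $\pi:\mathcal E\to[0,\infty)$. Let $\Phi(x,\cdot)$ be $w(x)$-Lipschitz with $\Phi(x,0)=0$, where $w$ is bounded. Then
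\[
\E\sup_{e\in\mathcal E}\big\{(P_n-P)\Phi(\cdot,e(\cdot))-\pi(e)\big\}
\le\E\sup_{e\in\mathcal E}\Big\{\frac2n\sum_i\sigma_iw(X_i)e(X_i)-\pi(e)\Big\}.
\]
\end{lemma}
\begin{proof}
Symmetrization bounds the left side by $\E\sup_e\{\frac2n\sum_i\sigma_i\Phi(X_i,e(X_i))-\pi(e)\}$. The average over a single sign $\sigma_i$ has the form
\[
\tfrac12\sup_{e,e'}\big\{A(e)+A(e')+\tfrac2n\big(\Phi(X_i,e(X_i))-\Phi(X_i,e'(X_i))\big)\big\}.
\]
Bound the difference by $w(X_i)|e(X_i)-e'(X_i)|$ and drop the absolute value, using the symmetry in $e,e'$. Repeat for each $i$.
\end{proof}

The lower bounds rest on Fano's lemma \cite[Ch.~2]{Tsy}, with the Kullback divergence bounded by the $\chi^2$ divergence.

\begin{lemma}\label{L:Fano}
Let $\{f^\omega:\omega\in\Omega\}\subset\F$, with $16\le\#\Omega<\infty$, have pairwise $L^p$-distances at least $2\rho$. If some pdf $f_*$ satisfies $n\int(f^\omega-f_*)^2/f_*\le\frac14\log\#\Omega$ for all $\omega$, then $\cR_n(\F)\ge\rho/2$.
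\end{lemma}

\section{Results}\label{S3}

\subsection{Motivation}\label{S:mot}
Multiplying a pdf on $\R^{d_1}$ by a fixed smooth pdf on $\R^{d_2}$ embeds a $d_1$-dimensional problem of smoothness $s_1$ into ours. So one cannot expect a rate faster than $n^{-\beta/(2\beta+1)}$, whereas $\bar\beta>\beta$ in the unbalanced case.

The discrepancy comes from the bias computation in \cite[Section 4.1]{CGP}, which keeps only one of the three remainders in Taylor's formula. The remainder terms with $|\alpha_1|=s_1$ and $\alpha_2=0$, for example, are not cancelled by the moments of the kernel. Theorem \ref{T:low} below shows that the rate in \cite[Theorems 3.2 and 3.4]{CGP} is unattainable for every choice of $d_i,s_i$. It is too fast by a power of $n$ in the unbalanced case, and by a power of $\log n$ in the balanced case.

\subsection{Kernel density estimators on hyperbolic crosses}
Let $\gamma=1$ in the balanced case, and otherwise fix $1<\gamma<s_2/(\beta d_2)$. Following the usual hyperbolic cross construction \cite{DTU}, for $m\in\N$ we set
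\[
J_m:=\{j:d_1j_1+\gamma d_2j_2\le m\},\quad K_m:=\sum_{j\in J_m}\kappa_j,\quad
\hat f_{n,m}(x):=\frac1n\sum_{i=1}^nK_m(x-X_i).
\]

\subsection{Upper bounds}
\begin{theorem}\label{T:big}
Let $p\ge2$ and $2^{-\beta m}\asymp\phi_n$. Then $\cR_n(\hat f_{n,m},W_p(r))\lesssim\phi_n$.
\end{theorem}

\begin{theorem}\label{T:small}
(i) Let $1<p<2$, or let $p=1$ and the parameters be unbalanced. If $2^{-\beta m}\asymp\phi_n$, then $\cR_n(\hat f_{n,m},W_p(r,R))\lesssim\phi_n$.

(ii) Let $p=1$ and the parameters be balanced. Then
\[
\cR_n(W_1(r,R))\lesssim n^{-\frac{\beta}{2\beta+1}}\times
\begin{cases}(\log n)^{1/2},&\beta\ge1,\\ (\log n)^{(\beta+1)/(2\beta+1)},&\beta<1.\end{cases}
\]
\end{theorem}

\subsection{Minimax density estimation}
\begin{theorem}\label{T:low}
Let $R$ be large enough in terms of $r,p,d_i,s_i$.

(i) For $1\le p<\infty$ we have $\cR_n(W_p(r))\ge\cR_n(W_p(r,R))\gtrsim\phi_n$.

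(ii) If $p=1$, $d_1=d_2=1$ and $s_1=s_2=\beta$, then $\cR_n(W_1(r,R))\gtrsim n^{-\beta/(2\beta+1)}\sqrt{\log n}$.
\end{theorem}

Some condition on $R$ is needed, since the class is empty when $R$ is small.

\subsection{Non-compactly supported pdf's for $1<p<2$}
We come to the main result.

\begin{theorem}\label{T:main}
Let $1<p<2$ and $r>0$, and let $\psi_n$ be given by \eqref{rates}. Then
\[
\cR_n(W_p(r))\asymp\psi_n .
\]
\end{theorem}

In the unbalanced case this rate is attained by $\hat f_{n,m}$. In the balanced case $\Lambda_n=o(\log n)$, so the next theorem excludes every kernel and every bandwidth.

\begin{theorem}\label{T:ker}
Let $1<p<2$ and let the parameters be balanced. Uniformly over $K\in L^p(\R^D)$, the estimator $\hat f=n^{-1}\sum_iK(\cdot-X_i)$ satisfies
\[
\cR_n(\hat f,W_p(r))\gtrsim\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{\beta p'+1}}.
\]
\end{theorem}

\begin{remark}\rm
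Here is an informal reason for the two regimes. In the balanced case, boxes of the critical volume come in about $\log n$ shapes, all equally costly in $W_p$. In the tail zone the perturbations are comparable in height to the density, so nonnegativity limits the sum of their amplitudes over the shapes. For $p>4/3$ the hardest densities spread this budget evenly. For $p\le4/3$ they spend it locally on one unknown shape, and identifying that shape costs $\log\log n$.
\end{remark}

\subsection{Comparison with other smoothness spaces}
For anisotropic classes the exponents in \cite{GL} are those of \eqref{rates}, with $\beta$ replaced by the smaller number $(d_1/s_1+d_2/s_2)^{-1}$. Mixed derivatives therefore do improve the rate. For $d_1=d_2=1$, $(s_1,s_2)=(1,4)$ and $p\ge2$, the anisotropic rate is $n^{-4/13}$ and ours is $n^{-1/3}$. The rate $n^{-5/12}$ belongs to the smaller space $W_p^5(\R^2)$.

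\section{Proofs of the upper bounds}\label{S4}

\subsection{Estimation of the bias}
Let $\ell=m$ in the balanced case and $\ell=1$ otherwise. Summing first over $j_1$, we find for fixed $t>0$ that
\begin{equation}\label{sums}
\sum_{j\in J_m}2^{t[j]}\lesssim\ell\,2^{tm},\qquad\sum_{j\notin J_m}2^{-j\cdot s}\lesssim\ell\,2^{-\beta m}.
\end{equation}
Also $j\cdot s>\beta m$ for $j\notin J_m$, and $f-K_m*f=\sum_{j\notin J_m}\tD_j\Delta_jf$. Using \eqref{LP1} and \eqref{LP2} for $p>1$, and \eqref{block} for $p=1$, we obtain for $f\in W_p(r)$
\begin{equation}\label{bias}
\|f-K_m*f\|_p\lesssim\begin{cases}2^{-\beta m},&p>1,\\ \ell\,2^{-\beta m},&p=1.\end{cases}
\end{equation}

\subsection{Estimation of the stochastic term}
Put $N=\ell2^m$. All our choices of $m$ satisfy $N\le n$. The Fourier transform of $K_m$ and each of its derivatives are bounded uniformly in $m$, and their supports have measure $\lesssim N$. Hence
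\begin{equation}\label{Km}
\|K_m\|_\infty+\int(1+|x|)^{2D}K_m(x)^2\,dx\lesssim N .
\end{equation}
Let $\zeta=\hat f_{n,m}-K_m*f$. Its variance function satisfies $v\le n^{-1}K_m^2*f$.

\subsubsection{Proof of Theorem \ref{T:big}}
By interpolation, $\|f\|_{p/2}\le\max(1,r)$. By \eqref{Ros}, Young's inequality and \eqref{Km},
\[
\E\|\zeta\|_p^p\lesssim n^{-p/2}\|K_m\|_2^p\|f\|_{p/2}^{p/2}+n^{1-p}\|K_m\|_\infty^{p-2}\|K_m\|_2^2\lesssim(N/n)^{p/2}.
\]
Since $(N/n)^{1/2}\asymp\phi_n$, the claim follows from \eqref{bias}.\qed

\subsubsection{Proof of Theorem \ref{T:small}}
Let $x_0$ be the center of a ball of radius $R$ supporting $f$. For $1\le p<2$, the inequalities of Jensen and H\"older and \eqref{Km} give
\[
\E\|\zeta\|_p^p\le\int v^{p/2}\lesssim\Big(\int(1+|x-x_0|)^{2D}v(x)\,dx\Big)^{p/2}\lesssim(N/n)^{p/2}.
\]
With \eqref{bias} this proves (i). Taking $2^{(2\beta+1)m}\asymp n\log n$ proves (ii) for $\beta<1$.

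Now let $p=1$, let the parameters be balanced and let $\beta\ge1$. Then $s_i\ge d_i$, so $\|f\|_\infty\le\|\partial_{x_1}\cdots\partial_{x_D}f\|_1\le r$, where we differentiate once in each scalar coordinate. Take $2^{(2\beta+1)m}\asymp n$ and
\[
t_l=A(l-m)_+(2^l/n)^{1/2},
\]
with $A$ a large constant. For $[j]=l\le\log_2n$ put $Y_j=n^{-1}\sum_i\kappa_j(\cdot-X_i)$ and $\hat\theta_j=\operatorname{sign}(Y_j)(|Y_j|-t_l)_+$. Put $\hat\theta_j=0$ for the other $j$. With $\zeta_j=Y_j-\Delta_jf$, soft thresholding satisfies
\[
|\hat\theta_j-\Delta_jf|\le\min(|\Delta_jf|,2t_l)+(|\zeta_j|-t_l)_+ .
\]
By \eqref{kap}, the summands of $\zeta_j(x)$, its variance and the integral of its variance are all $\lesssim2^l/n$. So $\E\|\hat\theta_j-\Delta_jf\|_2^2\lesssim2^l/n$ for $l\le m$. For $m<l\le\log_2n$, Lemma \ref{L:exp} with $q=2$ and $\mu=c(n2^{-l})^{1/2}$, together with \eqref{block}, yields
\[
\E\|\hat\theta_j-\Delta_jf\|_2^2\lesssim t_l2^{-\beta l}+\frac{2^l}ne^{-cA(l-m)/2}\lesssim\frac{2^m}n(l-m)2^{-(l-m)/2}.
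\]
For $l>\log_2n$ we use $\|\Delta_jf\|_2^2\le\|\Delta_jf\|_\infty\|\Delta_jf\|_1\lesssim2^{-l}$. At most $l+1$ indices have $[j]=l$, so \eqref{LP2} gives $\E\|\sum_j\tD_j\hat\theta_j-f\|_2^2\lesssim m2^m/n$. Restrict this estimator to the ball of radius $2R$ around $X_1$, which almost surely supports $f$. The Cauchy--Schwarz inequality completes the proof.\qed

\subsubsection{The upper bound of Theorem \ref{T:main}: unbalanced case}
By \eqref{kap} and \eqref{sums}, $\|K_m\|_p\lesssim2^{m/p'}$. The second inequality in \eqref{Ros} gives $\E\|\zeta\|_p^p\lesssim n^{1-p}\|K_m\|_p^p\lesssim(2^m/n)^{p-1}$. Choose $2^{(\beta p'+1)m}\asymp n$ and use \eqref{bias}.\qed

\subsection{Nonnegativity implies sparsity}
For the rest of Section \ref{S4} the parameters are balanced, so that $j\cdot s=\beta[j]$, and $1<p<2$.

The trivial bound for $\sum_{[j]=l}\|\Delta_jf\|_1$ is of order $l$. The next lemma removes this growth, up to a small remainder. It is a one-sided relative of the small ball inequality \cite{Tal}, and the Riesz product in its proof is borrowed from Temlyakov \cite{Tem}.

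\begin{lemma}\label{L:pos}
Let $f\in W_p(r)$ and $l\ge0$, and let $T\ge T_0:=\lceil\max(4,2/\beta)\rceil$ be an integer. There is a decomposition $\Delta_jf=\theta_j+b_j$, $[j]=l$, such that
\[
\sum_{[j]=l}\|\theta_j\|_1\le CT,\qquad\|(b_j)_{[j]=l}\|_{p,2}\le C2^{-\beta(l+T)}.
\]
\end{lemma}
\begin{proof}
At most two of the indices have a zero coordinate. For these take $\theta_j=\Delta_jf$, whose $L^1$-norm is bounded by \eqref{kap}. List the others as $j^1,\dots,j^M$, with strictly increasing first coordinates and hence strictly decreasing second coordinates. We claim that for real $h_1,\dots,h_M\in L^{p'}\cap L^\infty$,
\begin{equation}\label{dual}
\sum_i\int h_i\,\Delta_{j^i}f\le CT\max_i\|h_i\|_\infty+C2^{-\beta(l+T)}\|(h_i)\|_{p',2}.
\end{equation}
By homogeneity we may assume $\max_i\|h_i\|_\infty=c$, with $c$ so small that $u_i:=\Delta_{j^i}h_i$ satisfies $|u_i|\le1$. Let $I\subset\{1,\dots,M\}$ be a residue class modulo $T$. Grouping the monomials by their smallest and largest index, we have
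\begin{equation}\label{Riesz}
0\le\prod_{i\in I}(1-u_i)=1-\sum_{i\in I}u_i+\sum_{\substack{i,i'\in I\\i<i'}}\Pi_{i,i'},\qquad
\Pi_{i,i'}:=u_iu_{i'}\prod_{\substack{i''\in I\\ i<i''<i'}}(1-u_{i''}).
\end{equation}
Let $i'=i+kT$ and $j(i,k):=(j^{i'}_1,j^i_2)$. Then $|\Pi_{i,i'}|\le2^k|u_i|$ and $[j(i,k)]\ge l+kT$.

We locate the spectrum of $\Pi_{i,i'}$. Write $j=j(i,k)$. On the spectrum of $u_{i'}$ we have $2^{j_1-1}\le|\xi_1|\le2^{j_1+1}$. The other factors shift $\xi_1$ by at most $2^{j_1+1}\sum_{t\ge1}2^{-tT}\le2^{j_1-2}$. The same argument applies to $\xi_2$, with $u_i$ as the leading factor. So the spectrum lies in $2^{j_t-2}\le|\xi_t|\le2^{j_t+2}$, $t=1,2$. Consequently $\tD_j\Pi_{i,i'}=\Pi_{i,i'}$ and $\int f\,\Pi_{i,i'}=\int(\tD_jf)\,\Pi_{i,i'}$.

Integrate \eqref{Riesz} against the pdf $f$ and sum over the residue classes:
\[
\sum_i\int h_i\,\Delta_{j^i}f=\sum_i\int fu_i\le T+\sum_{k\ge1}2^k\sum_{i\le M-kT}\int|\tD_{j(i,k)}f|\,|u_i| .
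\]
For fixed $k$ the indices $j(i,k)$ are distinct. By H\"older's inequality, \eqref{LP1} and \eqref{LP2}, the inner sum is $\lesssim2^{-\beta(l+kT)}\|(h_i)\|_{p',2}$. Since $\beta T\ge2$, summing over $k$ gives \eqref{dual}.

In $L^p(\R^D;\ell^2_M)$ consider the set of sums $\theta+b$ with $\sum_i\|\theta_i\|_1\le CT$ and $\|b\|_{p,2}\le C2^{-\beta(l+T)}$. The first constraint defines a closed convex set, by Fatou's lemma, and the second a weakly compact convex set. So their sum is closed and convex. Its support function at $h\in L^{p'}(\R^D;\ell_M^2)$ is the right side of \eqref{dual}, and is infinite if $h$ is unbounded. By \eqref{dual} and the Hahn--Banach theorem, the set contains $(\Delta_{j^i}f)_i$.
\end{proof}

\subsection{The upper bound of Theorem \ref{T:main}: balanced case}
Let $\Lambda=\Lambda_n$ if $p>4/3$, and $\Lambda=A\Lambda_n$ if $p\le4/3$, with a large constant $A$ chosen in Step 5. Take $m\in\N$ with $2^{(\beta p'+1)m}\asymp n/\Lambda$, so that $m\asymp\log n$, and set
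\[
a:=\Lambda2^m/n,\qquad\rho:=a^{1/p'},\qquad\Theta(y):=\min(|y|^p,a^{p-1}|y|).
\]
Then $\rho^p=a^{p-1}$ and $\rho\asymp2^{-\beta m}\asymp\psi_n$. Fix $f\in W_p(r)$.

\medskip
\emph{Step 1. The sieve.} Let $\cG_0$ be the set of real continuous $g\in L^1$ such that $\Delta_jg=0$ for $[j]>m$ and
\begin{equation}\label{sieve}
\sum_{[j]=l}\|\Delta_jg\|_1\le C_0(m-l+1)\quad(0\le l\le m),\qquad\int\Theta(g)\le C_0\rho^p .
\end{equation}
For fixed $n$ this set is bounded in $L^1\cap L^\infty$, by \eqref{kap}. Let $\cG$ be a countable $L^p$-dense subset of it. We claim that, for a large constant $C_0$, some $g^*\in\cG$ satisfies
\begin{equation}\label{approx}
\|f-g^*\|_p\lesssim\rho .
\end{equation}
Let $m_0=m-4D$. For each $l\le m_0$ apply Lemma \ref{L:pos} with $T=T_0+2(m_0-l)$, and put $g=\sum_{[j]\le m_0}\tD_j\theta_j$. By \eqref{bias} and \eqref{LP2},
\[
\|f-g\|_p\le\|f-K_{m_0}*f\|_p+\sum_{l\le m_0}\Big\|\sum_{[j]=l}\tD_jb_j\Big\|_p
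\lesssim2^{-\beta m}+\sum_{l\le m_0}2^{-\beta(2m_0-l)}\lesssim\rho .
\]
Since $\Delta_{j'}\tD_j=0$ for $|j-j'|_\infty>4$, we have $\Delta_{j'}g=0$ for $[j']>m$. For the same reason, for $l'\le m$,
\[
\sum_{[j']=l'}\|\Delta_{j'}g\|_1\lesssim\sum_{l\le m_0,\ |l-l'|\le4D}(T_0+2(m_0-l))\lesssim m-l'+1 .
\]
Finally $\Theta(g)\le4\Theta(f)+4\Theta(g-f)\le4a^{p-1}f+4|g-f|^p$, which has integral $\lesssim\rho^p$. Thus $g\in\cG_0$, and \eqref{approx} follows.

\medskip
\emph{Step 2. The estimator.} We select an element of $\cG$ by pairwise tests, following Baraud's scheme \cite{Bar}. Our test function is damped where the candidates are large, which will stabilize its variance. For $g,g'\in\cG$ and $e=g'-g$, set
\begin{gather*}
H:=|e|^p+a^{p-1}(a+|g|+|g'|),\qquad u=u_{g,g'}:=e\,H^{1-2/p},\\
\mathbf T(g,g'):=P_nu-\frac12\int(g+g')\,u .
\end{gather*}
Note that $\mathbf T(g',g)=-\mathbf T(g,g')$. Put $\Upsilon(g)=\sup_{g'\in\cG}\mathbf T(g,g')$. Let $\hat g$ be the first element, in an enumeration of $\cG$, with $\Upsilon(\hat g)\le\inf_{\cG}\Upsilon+\rho^p$.

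We have, pointwise,
\begin{equation}\label{upt}
|u|\le|e|^{p-1},\qquad eu\ge\tfrac12|e|^p-2\Theta(g)-2\Theta(g').
\end{equation}
As $-1<1-2/p<0$, the first bound is clear, and so is the second when $H\le2|e|^p$. Otherwise, with $y=\max(|g|,|g'|)$, we have $|e|^p\le\min\{(2y)^p,a^{p-1}(a+2y)\}\le4\Theta(y)$. The second bound then holds because $eu\ge0$.

From now on $g=g^*$ and $e=g'-g^*$. Define
\[
\Xi:=\sup_{g'\in\cG}\big\{(P_n-P)u_{g^*,g'}-\tfrac1{10}\|e\|_p^p\big\}.
\]
By \eqref{sieve}--\eqref{upt} and H\"older's inequality,
\begin{align*}
\mathbf T(g^*,g')&=(P_n-P)u+\int(f-g^*)u-\frac12\int eu\\
&\le(P_n-P)u+C\rho\|e\|_p^{p-1}-\tfrac14\|e\|_p^p+C\rho^p
\le\Xi+C'\rho^p-\tfrac1{10}\|e\|_p^p .
\end{align*}
In particular $\Upsilon(g^*)\le\Xi+C'\rho^p$. Taking $g'=\hat g$ and using antisymmetry, we get
\[
\tfrac1{10}\|\hat g-g^*\|_p^p-\Xi-C'\rho^p\le\mathbf T(\hat g,g^*)\le\Upsilon(\hat g)\le\Xi+(C'+1)\rho^p .
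\]
In view of \eqref{approx}, it remains to prove that $\E\,\Xi\lesssim\rho^p$.

\medskip
\emph{Step 3. Linearization.} Write $u_{g^*,g'}(x)=U(x,e(x))$, where $U(x,\cdot)$ is defined on $\R$ by the formula of Step 2. Since $|e|\le|g^*|+|g'|$, we have $|e\,\partial_eH|\le p|e|^p+a^{p-1}|e|\le2H$. Hence $|\partial_eU|\le3H^{1-2/p}$ for almost every $e$. Put
\[
w:=\big(a^{p-1}(a+f)\big)^{1-2/p}=\frac{\rho^p}a\Big(1+\frac fa\Big)^{1-2/p},\qquad B:=\{f>2(a+|g^*|)\}.
\]
If $x\notin B$, then $H\ge a^{p-1}(a+f)/3$ for all $e$. If $x\in B$ and $|e|\ge f(x)$, then $H\ge f^p\ge a^{p-1}(a+f)/2$. In both cases $|\partial_eU|\le9w(x)$.

Let $\bar e$ be the point of $[-f(x),f(x)]$ nearest to $e$, and write
\[
U(x,e)=\mathbf 1_B(x)U(x,\bar e)+\Phi(x,e).
\]
Then $\Phi(x,\cdot)$ is $9w(x)$-Lipschitz and vanishes at $0$. The first summand is at most $\mathbf 1_Bf^{p-1}$ in absolute value. Since $f\le2|f-g^*|$ on $B$, it contributes at most $2\int_Bf^p\lesssim\rho^p$ to $\E\,\Xi$. Lemma \ref{L:con} now gives
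\begin{equation}\label{Xi}
\E\,\Xi\le C\rho^p+\E\sup_{e\in\cG-g^*}\big\{18Z(e)-\tfrac1{10}\|e\|_p^p\big\},\qquad Z(e):=\frac1n\sum_i\sigma_iw(X_i)e(X_i).
\end{equation}

\medskip
\emph{Step 4. Use of sparsity.} Since $e=\sum_{[j]\le m}\tD_j\Delta_je$, we have
\[
Z(e)=\rho^p\sum_{[j]\le m}\int\zeta_j\,\Delta_je,\qquad
\zeta_j(x):=\frac1{na}\sum_i\sigma_i\Big(1+\frac{f(X_i)}a\Big)^{1-2/p}\tilde\kappa_j(x-X_i).
\]
Let $k=k(j):=m-[j]+1$ and $z_j:=(|\zeta_j|-k^{-3})_+$, so that $|\zeta_j|\le k^{-3}+z_j$. Use \eqref{sieve} for the first part, and H\"older's inequality with \eqref{LP1} for the second:
\[
Z(e)\le2C_0\rho^p\sum_{k\ge1}k^{-2}+C\rho^p\|e\|_p\|(z_j)\|_{p',2}.
\]
Maximizing over the value of $\|e\|_p$ and using $\rho^{pp'}=a\rho^p$, we deduce from \eqref{Xi} that
\begin{equation}\label{Xi2}
\E\,\Xi\lesssim\rho^p\big(1+a\,\E\|(z_j)\|_{p',2}^{p'}\big).
\end{equation}
In Step 5 we prove
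\begin{equation}\label{key}
\E\|z_j\|_{p'}^{p'}\lesssim a^{-1}m^{-p'/2}2^{-k/2}.
\end{equation}
Each value of $k$ is taken by at most $m+1$ indices, and $p'>2$. So H\"older's inequality and \eqref{key} give $\E\|(z_j)_{k(j)=k}\|_{p',2}^{p'}\lesssim a^{-1}2^{-k/2}$. Summing over $k$ by Minkowski's inequality shows that the bracket in \eqref{Xi2} is bounded, as required.

\medskip
\emph{Step 5. Proof of \eqref{key}.} Let $\delta:=2^{[j]}/(na)=2^{1-k}/\Lambda\le1$. By \eqref{kap}, the summands of $\zeta_j(x)$ are bounded by $C\delta$. The variance function of $\zeta_j$ is
\[
v_j=\frac1{na}\,\tilde\kappa_j^2*F,\qquad F:=\frac fa\Big(1+\frac fa\Big)^{2-4/p}.
\]
Thus $\|v_j\|_t\lesssim\delta\|F\|_t$ for $1\le t\le\infty$. Since $F\le f/a$, we have $\|v_j\|_1\lesssim\delta/a$.

Suppose that $p\le4/3$. Then $2-4/p\le-1$, so $F\le1$ and $\|v_j\|_\infty\lesssim\delta$. Lemma \ref{L:exp} applies with $q=p'$, $t=k^{-3}$ and $\mu=ct/\delta$. Here $\mu\gtrsim1$ and $\mu t/2\ge c'\Lambda k$, where $c'>0$ does not depend on $A$. Integrating in $x$, we get
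\[
\E\|z_j\|_{p'}^{p'}\lesssim a^{-1}e^{-c'\Lambda k}=a^{-1}(\log n)^{-c'Ak}.
\]
This implies \eqref{key} once $c'A\ge1+p'/2$.

Suppose that $p>4/3$, and let $q:=2p/(3p-4)$. Then $q>p'$ because $p<2$. Also $F\le(f/a)^{3-4/p}=(f/a)^{2/q}$, so $\int F^{q/2}\le1/a$. We have $z_j^{p'}\le k^{3q}|\zeta_j|^q$, and Rosenthal's inequality gives
\[
\E\|z_j\|_{p'}^{p'}\lesssim k^{3q}\Big(\int v_j^{q/2}+\delta^{q-2}\int v_j\Big)\lesssim a^{-1}k^{3q}\delta^{q/2}\lesssim a^{-1}2^{-k/2}\Lambda^{-q/2}.
\]
Since $2-p'/2=p'/q$, we have $\Lambda^{q/2}=(\log n)^{p'/2}$, and \eqref{key} follows.\qed

\section{Proofs of the lower bounds}\label{S5}

\subsection{Auxiliary constructions}
As in \cite{GL,CGP}, we perturb a flat density. Fix an even pdf $f_1\in C_c^\infty(\R^D)$ equal to a positive constant on $[-1,1]^D$. For $\lambda\in\N$ put $V=\lambda^D$ and $f_\lambda=V^{-1}f_1(\cdot/\lambda)$. Then $f_\lambda=c/V$ on $[0,\lambda]^D$. As $\lambda\to\infty$, the norm $\|f_\lambda\|_{W_p}$ tends to $0$ if $p>1$ and to $1$ if $p=1$. So we can fix $r_0<r$ and a large integer $\lambda_0$ with $\|f_\lambda\|_{W_p}\le r_0$ for all $\lambda\ge\lambda_0$.

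Let $m$ be a large multiple of $d_1d_2$. Put $\cJ=\{j:[j]=m\}$ in the balanced case and $\cJ=\{(m/d_1,0)\}$ otherwise. In this section $\ell:=\#\cJ$, so that $\ell\asymp m$ or $\ell=1$, respectively. Every $j\in\cJ$ satisfies $[j]=m$ and $j\cdot s=\beta m$. The letter $\eps$ denotes a sufficiently small positive constant. We shall use the interpolation inequality
\begin{equation}\label{124}
\|h\|_1\ge\|h\|_2^3/\|h\|_4^2 .
\end{equation}

\begin{lemma}\label{L:signs}
Let $\lambda\ge\lambda_0$ and suppose that
\begin{equation}\label{cond}
V^{1-1/p}\lesssim2^{\beta m}\ell^{-1/2},\qquad n\lesssim\ell\,2^{(2\beta+1)m}V^{2/p-1}.
\end{equation}
Then the minimax risk over the pdf's in $W_p(r)$ supported in $\operatorname{supp}f_\lambda$ is $\gtrsim2^{-\beta m}$.
\end{lemma}
\begin{proof}
Let $\Psi$ be the $D$-fold tensor power of a compactly supported orthonormal wavelet of class $C^{s_1+s_2}$ \cite{Dau}. Consider those functions $\Psi(2^{j_1}x_1-k_1,2^{j_2}x_2-k_2)$, with $j\in\cJ$ and $k_i\in\Z^{d_i}$, that are supported in $[0,\lambda]^D$. There are $M\asymp\ell2^mV$ of them. They are orthogonal, have squared $L^2$-norm $2^{-m}$, and have bounded overlap for each $j$.

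For $\omega\in\{-1,1\}^M$ let $g_\omega$ be their sum with signs $\omega$. Then $\int g_\omega=0$ and $\|g_\omega\|_\infty\lesssim\ell$. By the inequalities of Khintchine and Markov, at least half of all $\omega$ satisfy
\[
\|g_\omega\|_{W_p}\lesssim2^{\beta m}\ell^{1/2}V^{1/p},\qquad\|g_\omega\|_4\lesssim\ell^{1/2}V^{1/4}.
\]
Among these choose a maximal set $\Omega$ with pairwise Hamming distances greater than $M/4$. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. Hence $\#\Omega\ge e^{M/8}/2$.

Distinct $\omega,\omega'\in\Omega$ satisfy $\|g_\omega-g_{\omega'}\|_2^2\ge M2^{-m}\asymp\ell V$. By H\"older's inequality and \eqref{124},
\[
\|g_\omega-g_{\omega'}\|_p\ge V^{1/p-1}\|g_\omega-g_{\omega'}\|_1\gtrsim\ell^{1/2}V^{1/p}.
\]
Put $f^\omega=f_\lambda+\eps bg_\omega$ with $b=2^{-\beta m}\ell^{-1/2}V^{-1/p}$. The first condition in \eqref{cond} says that $b\ell\lesssim1/V$. So $f^\omega\ge0$ and $f^\omega\in W_p(r)$. The pairwise distances are $\gtrsim\eps2^{-\beta m}$. The second condition gives
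\[
n\int(f^\omega-f_\lambda)^2/f_\lambda\lesssim\eps^2nb^2VM2^{-m}\lesssim\eps^2M,
\]
and Lemma \ref{L:Fano} applies.
\end{proof}

\subsection{Proof of Theorem \ref{T:low}}
For (i), apply Lemma \ref{L:signs} with $\lambda=\lambda_0$ and $2^{(2\beta+1)m}\asymp n/L_n$.

For (ii) we use Riesz products as perturbations. The extra logarithm is the counterpart of the one found for entropy numbers in \cite{KT}. Let $\vartheta$ be a real Schwartz Meyer wavelet \cite{Dau}, whose spectrum lies in $2\pi/3\le|\xi|\le8\pi/3$. For $0\le i\le m/4$ put
\[
u_i(x)=c\sum_{k\in\Z^2}\omega_{i,k}\,\vartheta(2^{4i}x_1-k_1)\,\vartheta(2^{m-4i}x_2-k_2).
\]
The signs $\omega_{i,k}$ have period $2^{4i}$ in $k_1$ and $2^{m-4i}$ in $k_2$, and $c$ is so small that $|u_i|\le1$. Thus $u_i$ lives on the torus $\R^2/\Z^2$, where we take norms for the moment. There are $M\asymp m2^m$ free signs. They multiply periodized wavelets, which are orthogonal with squared norm $2^{-m}$.

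As in \eqref{Riesz}, with $\Pi_{i,i}:=-u_i$, we have
\[
G_\omega:=\prod_i(1-u_i)-1=\sum_{i\le i'}\Pi_{i,i'},\qquad|\Pi_{i,i'}|\le2^{i'-i}.
\]
The argument of Lemma \ref{L:pos} places the spectrum of $\Pi_{i,i'}$ in
\[
\{2^{4i'}\le|\xi_1|\le9\cdot2^{4i'}\}\times\{2^{m-4i}\le|\xi_2|\le9\cdot2^{m-4i}\}.
\]
These sets avoid the axes and lie in distinct blocks of a lacunary product decomposition. In particular $\int G_\omega=0$, and $G_\omega\ge-1$ then gives $\|G_\omega\|_1\le2$.

Let $g_{i,i'}$ be the trigonometric polynomial with the same spectrum as $\Pi_{i,i'}$ and with $\partial_1^\beta\partial_2^\beta g_{i,i'}=\Pi_{i,i'}$. Put $g_\omega=\sum_{i\le i'}g_{i,i'}$. Periodic integration is bounded on $L^1$, so $\|g_\omega\|_{W_1}\lesssim1$. As in \eqref{block},
\[
\|g_{i,i'}\|_\infty\lesssim2^{-\beta(m+4(i'-i))}2^{i'-i}\le2^{-\beta m}2^{-3(i'-i)}.
\]
Hence $\|g_\omega\|_\infty\lesssim m2^{-\beta m}$, and the periodic Littlewood--Paley inequality \cite{DTU} gives
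\[
\|g_\omega\|_4\lesssim\Big(\sum_{i\le i'}\|g_{i,i'}\|_4^2\Big)^{1/2}\lesssim m^{1/2}2^{-\beta m}.
\]
Choose $\Omega$ with $\#\Omega\ge e^{M/8}$ and pairwise Hamming distances greater than $M/4$. Keeping only the blocks $i=i'$ in Parseval's identity, we get $\|g_\omega-g_{\omega'}\|_2\gtrsim m^{1/2}2^{-\beta m}$ for distinct $\omega,\omega'\in\Omega$. By \eqref{124}, the same bound holds in $L^1$.

Return to $\R^2$. Take $0\le\eta\in C_c^\infty((0,\lambda_0)^2)$ with $\sum_{k\in\Z^2}\eta(\cdot+k)=1$, and put $f^\omega=f_{\lambda_0}+\eps\eta g_\omega$. These are pdf's in $W_1(r,R)$ with pairwise distances $\gtrsim\eps m^{1/2}2^{-\beta m}$. If $2^{(2\beta+1)m}\asymp n$, then
\[
n\int(f^\omega-f_{\lambda_0})^2/f_{\lambda_0}\lesssim\eps^2nm2^{-2\beta m}\lesssim\eps^2M.
\]
Lemma \ref{L:Fano} completes the proof.\qed

\subsection{The lower bound of Theorem \ref{T:main}}
Choose $V\asymp(2^{\beta m}\ell^{-1/2})^{p'}$ in Lemma \ref{L:signs}. Then \eqref{cond} reduces to $n\lesssim\ell^{2-p'/2}2^{(\beta p'+1)m}$. Taking $m$ so that the two sides are comparable proves the bound in the unbalanced case, and in the balanced case for $p>4/3$.

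For balanced parameters and $p\le4/3$ we use positive bumps of random shapes. Choose $\lambda$ with $V\asymp2^{\beta p'm}$.

\medskip
\emph{Step 1. Random boxes.} A box of shape $j$ is a product of dyadic cubes in $\R^{d_1}$ and $\R^{d_2}$ with sides $2^{-j_1}$ and $2^{-j_2}$. Let $\mathcal Q$ be the set of boxes in $[0,\lambda]^D$ with shapes in $\cJ$. Each has volume $2^{-m}$. Let $\omega=(Q_1,\dots,Q_M)$ consist of $M=2^mV/8$ independent uniform elements of $\mathcal Q$, and put $N_\omega=\sum_i\mathbf 1_{Q_i}$. At each point of $[0,\lambda]^D$ this count is binomial with mean $1/8$, so $\E\|N_\omega\|_2^2\le V$.

Say that $\omega$ \emph{covers} $Q\in\mathcal Q$ if $\int_QN_\omega>|Q|/4$. Boxes $Q,Q'$ of shapes $j,j'\in\cJ$ satisfy $|Q\cap Q'|\le2^{-|j_1-j_1'|}|Q|$. Given the shape of $Q_i$, the ratio $|Q\cap Q_i|/|Q|$ has mean $2^{-m}/V$. Therefore $|Q|^{-1}\int_QN_\omega$ has mean $1/8$ and variance at most
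\[
\frac{M2^{-m}}{V}\cdot\frac1\ell\sum_{j'\in\cJ}2^{-|j_1-j_1'|}\le\frac3{8\ell}.
\]
By Chebyshev's inequality, $Q$ is covered with probability at most $24/\ell$. Call $\omega$ \emph{good} if $\|N_\omega\|_2^2\le4V$ and $\omega$ covers at most a fraction $96/\ell$ of $\mathcal Q$. By Markov's inequality, $\omega$ is good with probability at least $1/2$.

\medskip
\emph{Step 2. The index set.} Fix $\eta\in C_c^\infty((0,1)^D)$ with $0\le\eta\le2$ and $\int\eta=1$. Let $\eta_Q$ be its copy on $Q$ under translation and coordinatewise dilation, so that $\int\eta_Q=2^{-m}$. Put $g_\omega=\sum_i\eta_{Q_i}$.

Fix a good $\omega'$. If $\omega'$ does not cover $Q$, then $|Q\cap\{N_{\omega'}>0\}|\le|Q|/4$. So the integral of $\eta_Q$ over $\{N_{\omega'}=0\}$, a set on which $g_{\omega'}$ vanishes, is at least $2^{-m}/2$. It follows that
\[
\|g_\omega-g_{\omega'}\|_1\ge M2^{-m}/4=V/32,
\]
unless $\omega'$ covers more than half of $Q_1,\dots,Q_M$. The latter event has probability at most $2^M(96/\ell)^{M/2}$.

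Let $\Omega$ be a maximal set of good $\omega$ for which the $g_\omega$ have pairwise $L^1$-distances at least $V/32$. By maximality, $1/2\le\#\Omega\,(384/\ell)^{M/2}$. Hence
\[
\log\#\Omega\gtrsim M\log m\asymp2^{(\beta p'+1)m}\log m .
\]

\medskip
\emph{Step 3. The densities.} For $\omega\in\Omega$ put $f^\omega=(1-\eps)f_\lambda+8\eps V^{-1}g_\omega$. This is a pdf, because $g_\omega\ge0$ and $\int g_\omega=V/8$. Since $p\le2$ and $\omega$ is good,
\[
V^{-1}\|g_\omega\|_{W_p}\lesssim V^{-1}2^{\beta m}\|N_\omega\|_p\lesssim2^{\beta m}V^{-1/p'}\asymp1 .
\]
So $f^\omega\in W_p(r)$. By H\"older's inequality, the pairwise $L^p$-distances are at least $\eps V^{-1/p'}/4\asymp\eps2^{-\beta m}$. Moreover
\[
\int(f^\omega-f_\lambda)^2/f_\lambda\lesssim\eps^2\big(1+V^{-1}\|g_\omega\|_2^2\big)\lesssim\eps^2 .
\]
Lemma \ref{L:Fano} therefore applies when $2^{(\beta p'+1)m}\asymp n/\log\log n$. It gives $\cR_n(W_p(r))\gtrsim2^{-\beta m}\asymp\psi_n$.\qed

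\subsection{Proof of Theorem \ref{T:ker}}
Let $\rho=\cR_n(\hat f,W_p(r))$. We may assume that $\rho$ is below a small constant. A sample from $f_\lambda$ can be written as $\lambda Y_1,\dots,\lambda Y_n$, with $Y_i$ drawn from $f_1$. As $\lambda\to\infty$ these points move apart, so $\|\hat f\|_p^p\to n^{1-p}\|K\|_p^p$ almost surely, while $\|f_\lambda\|_p\to0$. Fatou's lemma and the Hausdorff--Young inequality give
\begin{equation}\label{HY}
\|\mathcal FK\|_{p'}^{p'}\lesssim\|K\|_p^{p'}\le n\rho^{p'},
\end{equation}
where $\mathcal F$ is the Fourier transform.

By Jensen's inequality, $\|K*f-f\|_p\le\rho$ for all $f\in W_p(r)$. Apply this to $h=f_{\lambda_0}$ and to $h(x)(1+b\sin(\xi\cdot x))$, where $\xi_i\in\Z^{d_i}\setminus\{0\}$ and $b=\eps|\xi_1|^{-s_1}|\xi_2|^{-s_2}$. Both functions lie in $W_p(r)$, since $h$ is even and $\eps$ is small. Subtracting and using Hausdorff--Young again, we get
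\[
\big\|(\mathcal FK-1)\big(\mathcal Fh(\cdot-\xi)-\mathcal Fh(\cdot+\xi)\big)\big\|_{p'}\lesssim\rho/b .
\]
For $|\xi|\ge C$, the second factor has modulus at least $1/2$ on a ball $B_\xi$ of fixed radius less than $1/2$ around $\xi$. Thus $\int_{B_\xi}|\mathcal FK|^{p'}\gtrsim1$ whenever, in addition, $|\xi_1|^{d_1}|\xi_2|^{d_2}\le c\rho^{-1/\beta}$. There are $\gtrsim\rho^{-1/\beta}\log(1/\rho)$ such lattice points, and their balls are disjoint. By \eqref{HY}, $\rho^{-p'-1/\beta}\log(1/\rho)\lesssim n$, which implies the claim.\qed

\section{Final remarks}\label{S6}

\subsection{Adaptivity}
For $p\le2$ the parameters of the class can be selected from the data at no cost in rate. We combine the aggregation rule of \cite{Gol} with the median of means.

\begin{theorem}\label{T:ad}
Fix $1\le p\le2$ and $d_1,d_2$. One sequence of estimators attains the upper bounds of Theorems \ref{T:big}, \ref{T:small} and \ref{T:main} for this $p$, simultaneously for all $s_1,s_2,r,R$.
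\end{theorem}
\begin{proof}
From the first half of the sample compute the estimators of Section \ref{S4} for all integers $s_1,s_2,r,R\le n$. Replace by $0$ any of them that is undefined or has $L^p$-norm above $n$; for $n\ge2r$ the latter change does not increase its error. This gives $O(n^4)$ functions $\hat f_k$. For each pair $k,k'$ take $u$ with $\|u\|_{p'}\le1$ and $\int u(\hat f_k-\hat f_{k'})=\|\hat f_k-\hat f_{k'}\|_p$.

Split the second half of the sample into $\lceil\log^2n\rceil$ groups of equal size, discarding any remainder. Let $\mu_u$ be a median of the group means of $u$. Choose $\hat k$ to minimize $\max_u|\int u\hat f_k-\mu_u|$. The triangle inequality gives
\[
\|\hat f_{\hat k}-f\|_p\le3\min_k\|\hat f_k-f\|_p+2\max_u|\mu_u-Pu| .
\]
Let $\tau=1+\min(\beta,1)$ and $1/q=1-\tau/p'$. Then $0\le1/p-1/q\le\beta/2$. By \eqref{kap}, \eqref{block} and the inequalities of H\"older and Young,
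\[
P|u|^\tau\le\|f\|_q\lesssim\sum_j2^{\beta[j]/2-j\cdot s}\lesssim1 .
\]
By \eqref{Ros}, each group mean is within $C(n^{-1}\log^2n)^{1-1/\tau}$ of $Pu$ with probability at least $3/4$. By Hoeffding's inequality, all the medians satisfy this bound outside an event of probability $O(n^8e^{-(\log^2n)/8})$. On that event the loss is at most $n+r$. Since $1-1/\tau>\beta/(2\beta+1)$, both contributions are negligible compared with each of our rates.
\end{proof}

\subsection{Open questions}
For $p=1$, balanced parameters and $d_1+d_2\ge3$, we have not determined the power of the logarithm. We also do not know the analogue of $\Lambda_n$ for three or more balanced groups of variables. The proof of Lemma \ref{L:pos} uses the fact that, with two groups, the shapes of a given volume are linearly ordered.

\end{document}
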